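# STORM AT REST: ORIENTATIONS AS IMPLICIT NODE IDENTIFIERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplicial networks need an orientation for every simplex, and it is usually read off the node numbering. The recurrent model STORM is permutation equivariant but not orientation equivariant, so this numbering can reach its memory. We show that it gives the nodes almost unique identifiers, even with zero input and one hidden channel. On every connected complex with $n$ nodes and maximum degree $\Delta$, under a random numbering and generic weights, a node shares its state with only $\Delta^{O(1)}$ nodes in expectation after $O(\log n)$ steps, and this number has an exponential tail. For bounded degree, the largest group of equal states has size $O(\log n)$ with high probability, and both logarithms are optimal. The bound also holds for Weisfeiler–Leman refinement with one random bit per node. On every closed connected triangulated surface, with no degree bound, all simplices of the same order are eventually separated except with probability $(2+o(1))/n$. The constant 2 is optimal.

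## 1 Introduction

Forecasting on a network often benefits from knowing which node is which. Strong traffic models supply this information through learned node embeddings (Shao et al., 2022). An equivariant model with shared weights appears to have no such resource.

STORM (Anonymous, 2026) is a model of the second kind. It places Hodge Laplacians and boundary operators inside the gates of a recurrent cell. Its authors prove permutation equivariance, observe that biases and gates break orientation equivariance, and fix the orientations once. The customary way to fix them is to list the nodes of each simplex by increasing index (Petruso et al., 2026). An edge bias then acts as a flow from lower to higher indices. Its divergence varies from node to node, and the recurrence spreads this signal over the complex. We ask how much of a node's identity can be recovered from it.

**Related works.** Orientation equivariance is a design principle in Roddenberry et al. (2021) and Bodnar et al. (2021). Cavallo et al. (2026) point out that oriented filters applied to unoriented signals depend on an arbitrary choice. These works remove the dependence, whereas we measure it.

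Random node features make message passing universal by acting as distinct identifiers (Abboud et al., 2021). Distinct identifiers take at least $\log_2 n$ bits per node, and Nerem et al. (2026) show that small palettes can require exponentially many trials to distinguish graphs. Lehner (2013) proves that the stabilizer of a random two-coloring of a locally finite graph of infinite motion is almost surely null and nowhere dense.

The closest quantitative results concern color refinement. It separates all nodes of dense random graphs (Babai et al., 1980), of any graph after $O(n\log n)$ random edge flips (Anastos et al., 2024), and of random regular graphs of large degree from any nontrivial initial coloring (Isaev et al., 2026). All three use randomness in the edge set. We borrow from the last two the use of Littlewood–Offord estimates on successively exposed neighborhoods. We know of no earlier bound, uniform in $n$, on the color classes of an arbitrary fixed connected graph with constantly many random bits per node.

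**Motivation.** In the ablations of Anonymous (2026), edge states improve node forecasts on traffic data, although the edge inputs are averages of node inputs. Edge states also give the nodes access to the orientation. Interpreting such comparisons requires knowing what that access provides.

**Contributions.**

- **C1. Characterization.** A signed version of color refinement describes exactly which simplices STORM can separate without input (Section 3).
- **C2. Identification.** A random numbering almost identifies the nodes of every connected complex. With high probability, it identifies all simplices of every closed connected surface (Section 4).
- **C3. Sharpness.** The tail bound is optimal up to the power of $\Delta$, the number of steps up to a constant, and the failure probability on surfaces up to a factor $1+o(1)$ (Sections 4 and 5).

## 2 Background

Let $\mathcal K$ be a finite simplicial complex with node set $V$, $n=|V|\ge2$, and $N$ simplices in total. Degrees, distances and connectivity refer to its graph of nodes and edges. Let $\Delta$ be the larger of 3 and the maximum degree. Logarithms are natural.

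An orientation defines boundary matrices $\mathbf B_k$ with $\mathbf B_k\mathbf B_{k+1}=\mathbf 0$, and the graph Laplacian is $\mathbf L_0=\mathbf B_1\mathbf B_1^\top$. A *numbering* is a linear order on $V$. It orients every simplex increasingly, so that

$$(\mathbf B_1\mathbf 1)(v)=\#\{\text{earlier neighbors of }v\}-\#\{\text{later neighbors of }v\}.\tag{1}$$

Fix $p\in(0,1/3]$. A *$p$-shuffle* of a given numbering draws independent labels $\xi_v\in\{0,1,2\}$ with probabilities $p,1-2p,p$. It then sorts the nodes by label, breaking ties by the given numbering. Thus about a fraction $p$ of the nodes moves to the front, and as many to the back. A shuffle of a uniformly random numbering is uniform, so bounds valid for shuffles of every numbering also hold for uniform numberings.

## 3 STORM at Rest

We run STORM from zero states, with zero input, unit time steps, and cross-order injection in the hidden branch. Any difference between states then comes from the oriented complex alone. For each gate $g\in\{i,z,o,\tau\}$ and order $k$, the pre-activation is

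$$\mathbf G_g^{(k)}=\mathbf 1\mathbf b_g^{(k)\top}+\mathbf h_{t-1}^{(k)}\mathbf\Theta^{(k)}_{g,0}+\mathbf B_k^\top\mathbf h_{t-1}^{(k-1)}\mathbf\Theta^{(k)}_{g,1}+\mathbf B_{k+1}\mathbf h_{t-1}^{(k+1)}\mathbf\Theta^{(k)}_{g,2}+\cdots.\tag{2}$$

The omitted terms apply powers $1,\dots,P$ of the lower or upper Hodge Laplacian to the same three signals, with their own coefficients. The states have $H\ge1$ channels and evolve by

$$\mathbf c_t=e^{-1/\boldsymbol\tau_t}\odot\mathbf c_{t-1}+\operatorname{sig}(\mathbf G_i)\odot\tanh(\mathbf G_z),\qquad \mathbf h_t=\operatorname{sig}(\mathbf G_o)\odot\tanh(\mathbf c_t),\tag{3}$$

where $\operatorname{sig}$ is the sigmoid and $\boldsymbol\tau_t$ is the clamped softplus of $\mathbf G_\tau$.

**Generic weights.** Fix the parameters of $\mathbf G_\tau$ so that, for every orientation, the clamp is inactive when all hidden entries lie in $[-1,1]$. Small filter coefficients and a bias whose softplus is strictly inside the clamp range suffice. The states are then real-analytic in the remaining parameters $\theta$. A statement holds for *generic* weights if it holds outside a Lebesgue-null set of $\theta$.

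**Signed refinement.** For a $k$-simplex $\sigma$, set $s_0(\sigma)=k$ and

$$s_{t+1}(\sigma)=\Big(s_t(\sigma),\ \sum_\eta[\mathbf B_k]_{\eta\sigma}\,\mathbf e_{s_t(\eta)},\ \sum_\eta[\mathbf B_{k+1}]_{\sigma\eta}\,\mathbf e_{s_t(\eta)}\Big),\tag{4}$$

where the $\mathbf e_c$ are formal basis vectors indexed by colors. Unlike in the simplicial Weisfeiler–Leman test (Bodnar et al., 2021), contributions can cancel. The partition into color classes no longer changes once $t\ge N$, and we then call it *stable*.

**Proposition 1 (Separation).**

*(a) For all weights, $\mathbf h_T$ is constant on the classes of $s_{(2P+1)T}$.*

*(b) For generic weights, the following holds for all orientations, all $T\ge1$ and all $k$. Two $k$-simplices with different colors under $s_{T-1}$ have different hidden states at time $T$. If there are $q$ such colors, then $\mathbf h_T^{(k)}$ has rank at least $\min\{H,q\}$.*

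Proposition 1 shows that the stable partition is exactly what STORM can eventually resolve, already with $H=1$. Using analyticity to reach width one is an idea of Amir et al. (2023) and Bravo et al. (2024). Our proof adapts it to signed sums and to gates whose weights are shared over time.

## 4 Theoretical Analysis

We now bound the color classes produced by a random numbering. The proofs are in Appendix A.

**Connected Complexes.** Let $M_T(u)$ be the size of the class of the node $u$ under $s_{T-1}$. For generic weights, at most $M_T(u)$ nodes have the same state as $u$ at time $T$.

**Theorem 1 (Almost unique identifiers).** *For each $p\in(0,1/3]$ there is a constant $C$ with the following property. Let $\mathcal K$ be connected and oriented by a $p$-shuffle of any numbering. Then, for every $T\ge C\log n$, every node $u$ and every integer $m\ge1$,*

$$\Pr\big(M_T(u)>m\Delta^{C}\big)\le\Delta^{-m}.\tag{5}$$

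*In particular, $\mathbb E M_T(u)\le\frac32\Delta^C$. With probability at least $1-1/n$, all nodes satisfy $M_T(u)\le\Delta^C\lceil 2\log n/\log\Delta\rceil$.*

Theorem 1 assumes nothing about expansion, growth or symmetry. It also needs little randomness: an adversary may choose the numbering, provided that a small fixed fraction of the nodes is then moved at random.

A direct union bound does not prove it. Independence along a path bounds the collision probability of two nodes at distance $d$ by $e^{-cd}$, but there can be $(\Delta-1)^d$ such nodes. We instead give each node a window just large enough for its color to have min-entropy $g$. The key estimate is that a window meets only $\exp(O(\sqrt{g\log\Delta}))$ others, so locating a collision costs much less than its probability allows.

The argument also applies to ordinary graph message passing.

**Corollary 1 (One random bit).** *Give each node of a connected graph an independent fair bit. After at least $C\log n$ rounds of ordinary color refinement (1-WL), the class sizes satisfy (5), with an absolute constant $C$.*

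**Surfaces.** A *closed surface* here is a connected complex of order two in which the link of each node is a single cycle. Its triangles remove the ambiguity left by Theorem 1.

**Theorem 2 (Unique identifiers on surfaces).** *Number a closed surface uniformly at random, and consider the probability that some stable class contains two simplices. The maximum of this probability over closed surfaces with $n$ nodes is $(2+o(1))/n$.*

The genus, orientability and degrees are unrestricted. Bipyramids attain the bound.

**Node-Specific Forecasts.** The number of node colors is $\sum_u1/M_T(u)$. Jensen's inequality and Proposition 1(b) therefore give the following.

**Corollary 2 (Implicit embeddings).** *Let $H\ge n$ and let the weights be generic. In the setting of Theorem 1, $\mathbb E\operatorname{rank}\mathbf h_T^{(0)}\ge\frac23n\Delta^{-C}$. On a uniformly numbered closed surface with $T>N$, the rank is $n$ with probability at least $1-(2+o(1))/n$.*

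At rank $n$, the linear decoder can output any prescribed value at each node from zero input. By comparison, an equivariant model of an unoriented node-transitive complex, such as a regular triangulation of the torus, must output the same value everywhere.

## 5 Extremal Examples

**Proposition 2 (Sharpness).** *The following hold for all weights, widths and times $T$.*

*(a) For each $\Delta\ge3$ there are arbitrarily large trees of maximum degree $\Delta$ with these properties under a uniform numbering. For every power of two $m\le n/(\Delta+1)$, the state of a given leaf occurs on at least $m(\Delta-1)$ nodes with probability at least $(4\Delta)^{-2m}$. With probability tending to one, some state occurs on $\Omega(\Delta\log n/\log\Delta)$ nodes.*

*(b) On a cycle with any orientation, some state occurs on at least $n2^{-(2P+1)T-1}$ nodes.*

*(c) An even cycle has a numbering that gives at most two node states.*

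*(d) The barycentric subdivision of any closed surface has an orientation that gives one state per order.*

Part (a) matches the tail bound and the largest class size in Theorem 1, up to the power of $\Delta$. Part (b) shows that $\Omega(\log n)$ steps are needed for fixed $P$. Part (c) shows that randomness is needed. By part (d) and Theorem 2, the same weights on the same surface can give either one node state or $n$ of them, depending only on the orientation.

## 6 Conclusion

Orientations derived from a random numbering act as a positional encoding in STORM. They almost identify the nodes of any connected complex of bounded degree in logarithmic time, and they fully identify the simplices of a surface with high probability. A comparison between graph states and simplicial states can therefore measure two effects at once, higher-order structure and access to node identity.

# APPENDIX

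## A Theoretical Analysis

We use two classical results.

- **Borel (1897).** If $f_1,\dots,f_m$ are entire and no difference $f_i-f_j$ with $i\ne j$ is constant, then $e^{f_1},\dots,e^{f_m}$ are linearly independent over $\mathbb C$.
- **Erdős (1945).** A linear combination of $M$ independent fair bits with nonzero real coefficients takes any given value with probability at most $2^{-M}\binom M{\lfloor M/2\rfloor}\le(M+1)^{-1/2}$.

We also use an immediate consequence of (4).

**(S)** If a signal is constant on the classes of $s_t$, then its image under any $\mathbf B_k$ or $\mathbf B_k^\top$ is constant on the classes of $s_{t+1}$.

### A.1 Separation Proof

*Proof of Proposition 1.* Each term of (2) applies at most $2P+1$ boundary matrices or transposes, and (3) is pointwise. Part (a) follows from (S) by induction.

For (b), there are countably many claims. Each holds wherever a certain analytic function of $\theta$, either a difference of entries or a minor, is nonzero. It suffices to find one $\theta$ for each claim.

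**Step 1: An exponential limit.** Set all filter coefficients of the gates $i$ and $z$ to zero, with biases $0$ and $1$ respectively. In channel $\nu$, choose the output pre-activation

$$\log\varepsilon+\frac{\zeta_\nu}{\varepsilon}\big(\alpha_0\mathbf h_{t-1}^{(k)}+\alpha_1\mathbf B_k^\top\mathbf h_{t-1}^{(k-1)}+\alpha_2\mathbf B_{k+1}\mathbf h_{t-1}^{(k+1)}\big),$$

using only that channel of $\mathbf h_{t-1}$. Let $\varepsilon\to0$, and note that $\operatorname{sig}(\log\varepsilon+x)/\varepsilon\to e^x$ locally uniformly.

By induction on $t$, we have $\mathbf h_t=O(\varepsilon)$. Hence $\mathbf G_\tau$ tends to its bias, and in each channel $\tanh\mathbf c_t^{(k)}$ tends to a constant $\kappa_t^{(k)}>0$ that does not depend on the $\alpha_j$ or $\zeta_\nu$. Dropping the channel index, $\mathbf h_t^{(k)}/\varepsilon\to\kappa_t^{(k)}E_t^{(k)}$, where $E_1^{(k)}=\mathbf 1$ and

$$E_{t+1}^{(k)}=\exp\Big(\zeta\big[\alpha_0\kappa_t^{(k)}E_t^{(k)}+\alpha_1\kappa_t^{(k-1)}\mathbf B_k^\top E_t^{(k-1)}+\alpha_2\kappa_t^{(k+1)}\mathbf B_{k+1}E_t^{(k+1)}\big]\Big).\tag{6}$$

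Choose real $\alpha_0,\alpha_1,\alpha_2$ linearly independent over the countable field generated by all the $\kappa$'s.

**Step 2: The limit records the colors.** Each $E_t(\sigma)$ is the exponential of an entire function of $\zeta$ that vanishes at $0$. By Borel's theorem, the distinct functions among them are linearly independent.

We claim that two $k$-simplices have the same function $E_t$ exactly when they have the same color $s_{t-1}$. This is clear for $t=1$. Their functions $E_{t+1}$ agree exactly when the brackets in (6) agree. Expand the difference of the brackets in the distinct functions $E_t$. Each coefficient has the form

$$\alpha_0\kappa_t^{(k)}a+\alpha_1\kappa_t^{(k-1)}b+\alpha_2\kappa_t^{(k+1)}c,\qquad a,b,c\in\mathbb Z,$$

and vanishes only if $a=b=c=0$. By the induction hypothesis, all these integers vanish exactly when the three components of $s_t$ agree. This proves the claim.

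**Step 3: Choice of parameters.** As $\zeta$ ranges over $\mathbb R$, the vectors $E_T^{(k)}$ therefore span all signals that are constant on the classes of $s_{T-1}$. Some $\zeta_1$ thus separates any given pair of classes. Choosing $\zeta_1,\zeta_2,\dots$ successively gives $\min\{H,q\}$ independent columns. Both properties persist for small $\varepsilon>0$. ∎

### A.2 Identification Proof

**Setting.** Fix the initial numbering, so that the only randomness is $\xi$. Let $V_r(x)$ and $S_r(x)$ be the ball and the sphere of radius $r$ about $x$, and put $\ell=\log\Delta>1$. The letter $C$ denotes constants that depend only on $p$ and may change from line to line.

#### A.2.1 A coarser coloring

Let $\chi_0$ be constant on nodes, let $\chi_1=\mathbf B_1\mathbf 1$, and for $t\ge1$ let

$$\chi_{t+1}(v)=\big(\chi_t(v),\ \{\!\{\chi_t(w):w\in S_1(v),\ \chi_t(w)\ne\chi_t(v)\}\!\}\big).$$

Applying $-\mathbf L_0=-\mathbf B_1\mathbf B_1^\top$ to the indicator of a color counts, at each node of another color, the neighbors having that color. By (S) and induction, $\chi_t$ is therefore constant on the classes of $s_{2t-1}$. It suffices to prove (5) for the classes of $\chi_t$, for some $t\le C\log n$.

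The coloring has three properties.

- **(F1)** $\chi_r(x)$ depends only on the labels in $V_r(x)$, and it determines $\chi_\rho(x)$ for $\rho\le r$.
- **(F2)** $\chi_r(x)$ determines $(\mathbf L_0^{i-1}\mathbf B_1\mathbf 1)(x)$ for $1\le i\le r$.
- **(F3)** $\chi_r(x)$ determines the set $\{\chi_\rho(y):y\in V_{r-\rho}(x)\}$ for $\rho\le r$.

All three follow by induction. For (F2), neighbors of equal color contribute nothing to $(\mathbf L_0f)(x)=\sum_{y\in S_1(x)}(f(x)-f(y))$ when $f$ is a function of the color. For (F3), $\chi_{\rho+1}(y)$ lists the values of $\chi_\rho$ on $V_1(y)$.

#### A.2.2 Entropy of a color

Define the min-entropy

$$I(x,r)=-\log\max_c\Pr(\chi_r(x)=c).$$

Let $\nu_i(x)$ be the size of a largest matching between $S_{i-1}(x)$ and $S_i(x)$.

**Lemma A.1 (Entropy from layers).** *There is $\gamma=\gamma(p)>0$ such that $I(x,r)\ge\gamma\sum_{i=1}^r\log(1+\nu_i(x))$.*

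*Proof.* Put $F_i=(\mathbf L_0^{i-1}\mathbf B_1\mathbf 1)(x)$. The entry $[\mathbf L_0^{i-1}]_{xy}$ vanishes outside $V_{i-1}(x)$. On $S_{i-1}(x)$ it equals $(-1)^{i-1}$ times the number of geodesics from $x$ to $y$. Given the labels in $V_{i-1}(x)$, equation (1) gives

$$F_i=\text{const}+\sum_{z\in S_i(x)}\phi_z(\xi_z).$$

Raising $\xi_z$ can only move $z$ later in the order, so all contributions to $\phi_z$ change in the same direction. If $z$ has a neighbor in $S_{i-1}(x)$ with label 1, then $\phi_z(0)\ne\phi_z(2)$.

Take a matching of size $\nu=\nu_i(x)$. Call one of its edges $yz$, with $z\in S_i(x)$, *active* if $\xi_y=1$ and $\xi_z\ne1$. Given the labels in $V_{i-2}(x)$, the number $M$ of active edges is binomial with parameters $\nu$ and $\beta=2p(1-2p)$. Condition further on the active set and on all labels except those of its outer endpoints. These remaining labels are independent and uniform on $\{0,2\}$.

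By Erdős's inequality, given the labels in $V_{i-2}(x)$, any value of $F_i$ has probability at most

$$\mathbb E(M+1)^{-1/2}\le\min\big\{1-\beta/4,\ (\beta(\nu+1))^{-1/2}\big\}\qquad(\nu\ge1).$$

The first bound uses $\Pr(M\ge1)\ge\beta$. The second uses Jensen's inequality and $\mathbb E(M+1)^{-1}\le1/(\beta(\nu+1))$. Use the second when $\nu+1\ge\beta^{-2}$ and the first otherwise. For a suitable $\gamma>0$, this gives the bound $(1+\nu)^{-2\gamma}$, which is also valid for $\nu=0$.

The labels in $V_{i-2}(x)$ determine $F_1,\dots,F_{i-2}$. We may therefore multiply the bounds over even $i$, or over odd $i$. By (F2), each of the two products bounds $\Pr(\chi_r(x)=c)$, and so does their geometric mean. ∎

**Lemma A.2 (Volume).** *If $g\ge\ell$ and $I(x,r)\le g$, then $\log|V_r(x)|\le C\sqrt{g\ell}$.*

*Proof.* By Lemma A.1, at most $1+g/(\gamma\log2)$ spheres in $V_r(x)$ are nonempty. Suppose that $|S_i(x)|=\Delta^a$ with $i\le r$ and $a>1$. Then $a\le i$ and $|S_{i-k}(x)|\ge\Delta^{a-k}$.

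Choosing an inward neighbor for each node of a sphere shows that $\nu_j(x)\ge|S_j(x)|/\Delta$. Hence

$$g\ge\gamma\ell\sum_{0\le k<a-1}(a-1-k)\ge\gamma\ell(a-1)^2/2.$$

Thus $\log|S_i(x)|\le\ell+\sqrt{2g\ell/\gamma}$ for all $i\le r$. Sum over the nonempty spheres, using $\ell\le\sqrt{g\ell}$ and $\log(1+Cg)\le C\sqrt g$. ∎

**Lemma A.3 (Recentering).** *If $d(x,y)+\rho\le r$, then $I(y,\rho)\le I(x,r)+\log|V_r(x)|$.*

*Proof.* By (F3), the most likely value of $\chi_r(x)$ confines $\chi_\rho(y)$ to a fixed list of at most $|V_r(x)|$ colors. Therefore $e^{-I(x,r)}\le|V_r(x)|\,e^{-I(y,\rho)}$. ∎

#### A.2.3 Overlap of windows

For $g\ge\ell$, let $r_g(x)$ be the least $r$ such that $I(x,r)\ge g$ or $V_r(x)=V$. The *window* of $x$ is the deterministic set $W_g(x)=V_{r_g(x)}(x)$. Connectivity and Lemmas A.1 and A.2 give

$$1\le r_g(x)\le Cg,\qquad I(x,r_g(x)-1)<g,\qquad \log|W_g(x)|\le C\sqrt{g\ell}.\tag{7}$$

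For the last bound, apply Lemma A.2 at radius $r_g(x)-1$ and multiply the volume by $\Delta+1$.

Windows have different radii, so their small size does not by itself limit how many contain a given node. The next lemma does.

**Lemma A.4 (Overlap).** *There is $C_1=C_1(p)$ such that each window $W_g(x)$ meets $W_g(x')$ for at most $\exp(C_1\sqrt{g\ell})$ nodes $x'$.*

*Proof.* Fix a node $z$ and a distance $d$, and let

$$X=\{x:\ d(x,z)=d,\ z\in W_g(x)\}.$$

By (7), it suffices to show that $\log|X|\le C\sqrt{g\ell}$, since we can then sum over $d\le Cg$ and over the nodes $z$ of a window.

Put $i_0=\lceil4\sqrt{g/\ell}\rceil\ge4$, so that $i_0\ell\le5\sqrt{g\ell}$. If $d\le i_0$, the bound $|X|\le\Delta^d$ suffices. Assume $d>i_0$. In a breadth-first tree rooted at $z$, keep only the paths to $X$. Every leaf of this subtree has depth $d$. Let $m_i$ be its number of nodes at depth $i$.

**Step 1: Every node of the subtree has low entropy.** Let $y$ have depth $i\ge1$, and let $x\in X$ descend from it. Then $d(x,y)+(i-1)=d-1\le r_g(x)-1$. By (7) and Lemma A.3,

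$$\log|V_{i-1}(y)|\le C\sqrt{g\ell},\qquad I(y,i-1)\le g+C\sqrt{g\ell}\le Cg.\tag{8}$$

**Step 2: Branching creates entropy.** Suppose that $i\ge4$ and $2i-1\le d$, and that $y$ has $b$ descendants at depth $\lfloor3i/2\rfloor$. These extend to $b$ disjoint paths down to depth $2i-1$.

The distance from $y$ to a descendant is the difference of their depths. Hence $\nu_k(y)\ge b$ for $\lfloor i/2\rfloor<k\le i-1$, and there are at least $i/4$ such $k$. Lemma A.1 and (8) give $\log b\le Cg/i$. This holds for every $y$ at depth $i$, so

$$\log m_{\lfloor3i/2\rfloor}\le\log m_i+Cg/i.$$

**Step 3: Summation.** Start at $i_0$ and iterate $i\mapsto\lfloor3i/2\rfloor$ while $2i-1\le d$. Each step multiplies the depth by at least $4/3$. We stop at a depth $i\le d$ with $d-i\le i-1$ and

$$\log m_i\le i_0\ell+4Cg/i_0\le C\sqrt{g\ell}.$$

Each $x\in X$ lies in $V_{i-1}(y)$, where $y$ is its ancestor at this depth. The first bound in (8) completes the proof. ∎

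#### A.2.4 Proof of Theorem 1

*Proof.* We use a chaining argument over the scales $g_j=4^j\ell$. Call two nodes *$j$-close* if their windows at scale $g_j$ meet. By Lemma A.4, each node is $j$-close to at most $D_j=\Delta^{C_12^j}$ nodes. Choose a constant $j_0\ge1$ with

$$\sum_{j\ge j_0}4^{-j}\big(2+C_12^{j+1}\big)\le\tfrac14.$$

Let $J\ge j_0$ be least with $g_J\ge4\log n$. Since $\ell\le2\log n$, we have $g_J\le C\log n$. By (7), some $t\le C\log n$ bounds all window radii at scales up to $J$. Let $A$ be the class of $u$ under $\chi_t$.

**Step 1: Nets.** For $j_0\le j\le J$, choose by a fixed rule a maximal set $Q_j\subseteq A\setminus\{u\}$ such that the nodes of $Q_j\cup\{u\}$ have pairwise disjoint windows at scale $g_j$. Every node of $A$ is then $j$-close to a node of $Q_j\cup\{u\}$. Set

$$Y=\max_{j_0\le j\le J}4^j|Q_j|.$$

**Step 2: Counting the nets.** Fix an integer $y\ge1$. We count the sequences $(Q_j)$ that can occur with $Y=y$. They satisfy $|Q_j|\le k_j:=\lfloor y4^{-j}\rfloor$, so there are at most $n^{k_J}$ choices of $Q_J$.

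Suppose that $Q_{j+1}$ is given. If $k_j=0$, then $Q_j$ is empty. Otherwise it lies in a known set of at most $(k_{j+1}+1)D_{j+1}\le2k_jD_{j+1}$ nodes. The bound $\sum_{i\le k}\binom ai\le(ea/k)^k$, for $a\ge k$, leaves at most $(2eD_{j+1})^{k_j}$ choices. The logarithm of the number of sequences is therefore at most

$$y\Big(4^{-J}\log n+\sum_{j\ge j_0}4^{-j}\big(2+C_12^{j+1}\ell\big)\Big)\le\frac{y\ell}2.$$

**Step 3: Probability of one sequence.** Fix such a sequence and an index $j$ with $4^j|Q_j|=y$. Write $r(x)=r_{g_j}(x)$. The windows of $Q_j\cup\{u\}$ are disjoint, and there are at least two of them. None equals $V$, so $I(x,r(x))\ge g_j$ for each of these nodes.

Let $x^*$ be one with the largest radius, and expose the labels in its window. By (F1), this fixes $\chi_{r(x)}(x^*)$ for each of the other $|Q_j|$ nodes $x$. If the sequence occurs, all these nodes lie in $A$, so $\chi_{r(x)}(x)$ equals the value just fixed. These events are independent, and each has probability at most $e^{-g_j}$. The sequence thus occurs with probability at most $e^{-|Q_j|g_j}=e^{-y\ell}$.

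**Step 4: Conclusion.** Steps 2 and 3 give $\Pr(Y=y)\le\Delta^{-y/2}$. By Step 1, $|A|\le(|Q_{j_0}|+1)D_{j_0}$. Hence $|A|>mD_{j_0}$ forces $Y\ge4m$, and

$$\Pr(|A|>mD_{j_0})\le\sum_{y\ge4m}\Delta^{-y/2}\le3\Delta^{-2m}\le\Delta^{-m}.$$

Since $D_{j_0}$ is a constant power of $\Delta$, this proves (5). Summing over $m$ bounds the expectation. A union bound over $u$ gives the last assertion. ∎

*Proof of Corollary 1.* Let $\chi_r$ now be ordinary color refinement started from the bit vector $\mathbf b$. Properties (F1) and (F3) hold, and $I(x,0)=\log2<\ell$.

The color $\chi_r(x)$ determines $(\mathbf A^i\mathbf b)(x)$ for $i\le r$, where $\mathbf A$ is the adjacency matrix. Given the bits in $V_{i-1}(x)$, this value is a constant plus a combination of the bits in $S_i(x)$ with positive coefficients. Since $\nu_i(x)\le|S_i(x)|$, Erdős's inequality gives Lemma A.1 with $\gamma=1/2$. The rest of the proof uses only these facts. ∎

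### A.3 Surface Proof

**Setting.** All colors in this subsection are stable colors. A *flag* is an ordered triple $(x,y,z)$ spanning a triangle. A *move* either permutes the entries or replaces $x$ by the other node $x^*$ that forms a triangle with $yz$. Moves are bijections, and together they act transitively on flags.

Two flags are *matched* if their triangles have the same color and the entrywise map between them is increasing. Propagating a correspondence from one flag is the classical rigidity argument for maps (Weinberg, 1966). De Santis et al. (2027) use it for higher-dimensional Weisfeiler–Leman tests on embedded graphs. Here we must first exclude cancellation in (4).

**Lemma A.5 (Rigidity).** *For every numbering of a closed surface, the following hold.*

*(i) Adjacent nodes have different colors.*

*(ii) If two distinct simplices have the same color, then so do two distinct triangles.*

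*(iii) Applying the same move to two matched flags gives matched flags.*

*Proof.* (i) Suppose that an edge class $E$ contains an edge whose ends have the same color. For each node class $X$, the signal $\mathbf B_1^\top\mathbf 1_X$ vanishes on that edge, and hence on $E$ by (S). Thus $\mathbf B_1\mathbf 1_E$ sums to zero on $X$. It is constant on $X$ by (S), so $\mathbf B_1\mathbf 1_E=\mathbf 0$. But the earliest node touched by $E$ has only outgoing edges in $E$, a contradiction.

By (i) and (4), the color of an edge determines the colors of its tail and head. The three edges of a triangle therefore have distinct colors, which the color of the triangle determines. It follows that the increasing bijection between two simplices of equal color preserves the colors of their faces. It also preserves incidence signs. Consequently, equally colored cofaces of a simplex have the same sign, and nothing cancels in (4).

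(ii) Let $\sigma\ne\sigma'$ be equally colored nodes or edges. Take a coface of $\sigma$. Since nothing cancels, $\sigma'$ has a coface of the same color. The two cofaces differ, because the faces of one simplex have distinct colors. Repeat this if necessary to reach triangles.

(iii) The claim is clear for permutations. If $(x,y,z)$ and $(x',y',z')$ are matched, then $yz$ and $y'z'$ have the same color. Each lies in exactly two triangles, so the other two triangles also have equal colors. The increasing bijection between them preserves node colors. By (i), it sends $y$ to $y'$ and $z$ to $z'$. ∎

*Proof of Theorem 2.* Generate the numbering by sorting independent uniform variables $U_v\in[0,1]$. Throughout, $n$ is large.

**Step 1: Orbits.** Let moves act simultaneously on ordered pairs of distinct flags. By transitivity on flags, there are at most $n^3$ orbits. For an orbit $\mathcal R$, let $A_{\mathcal R}$ be the event that all its pairs are matched. By Lemma A.5, failure implies some $A_{\mathcal R}$. Discard the orbits for which this event is impossible. In the others, paired flags lie on different triangles.

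Say that $x$ is *paired* with $x'$ if they are the first entries of a pair in $\mathcal R$. Paired nodes are not adjacent, by Lemma A.5(i). Let $\mathcal M$ be the set of nodes paired with some node other than themselves. This set meets every triangle.

If $x$ is paired with $x'$, rotating around $x$ shows that every flag $(x,y,z)$ occurs in $\mathcal R$ with some flag $(x',y',z')$. Here $y'\ne x$, and $y'=y$ if $y\notin\mathcal M$. The event $A_{\mathcal R}$ requires

$$U_x<U_y\iff U_{x'}<U_{y'}.\tag{9}$$

**Step 2: Large orbits.** Put $\nu=\lceil90\log n\rceil$. Call $\mathcal R$ *large* if there are $\nu$ disjoint edges $x_iy_i$ with $x_i\in\mathcal M$, and *small* otherwise. For a large orbit, choose $x_i'\ne x_i$ and $y_i'$ as in (9).

Each set $\{x_i',y_i'\}$ meets at most two of the edges $x_jy_j$. The resulting conflict graph on the indices has average degree at most 4. We can therefore keep at least $\nu/5$ indices so that no $\{x_i',y_i'\}$ meets another kept edge.

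Condition on all variables outside the kept edges. The kept conditions (9) are then independent. The right side of the $i$-th does not involve $U_{x_i}$, so it has probability at most $\mathbb E\max\{U_{y_i},1-U_{y_i}\}=3/4$. Hence $\Pr(A_{\mathcal R})\le(3/4)^{\nu/5}\le n^{-5}$. Large orbits contribute at most $n^{-2}$ in total.

**Step 3: There is at most one small orbit.** For a small orbit, take a maximal matching among the edges meeting $\mathcal M$. Its node set $Z$ has $|Z|<2\nu$. A node of $\mathcal M\setminus Z$ has all its neighbors in $Z$, so it forms a triangle with an edge inside $Z$. Each edge lies in two triangles, and therefore

$$|\mathcal M|\le|Z|+2\binom{|Z|}2\le\mu:=4\nu^2.$$

Every node outside $\mathcal M$ has a neighbor in $\mathcal M$. Thus some node $x$ has degree at least $(n-\mu)/\mu>4\mu$. Given two small orbits, the link of $x$ contains an edge $yz$ that avoids both of their sets $\mathcal M$. Both orbits must pair $(x,y,z)$ with $(x^*,y,z)$, so they coincide.

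**Step 4: The small orbit.** For each $x\in\mathcal M$, fix a paired node $x'\ne x$ and put $\Gamma(x)=S_1(x)\setminus\mathcal M$. The nodes of $\Gamma(x)$ are adjacent to both $x$ and $x'$. By (9), on $A_{\mathcal R}$ none of them is numbered between $x$ and $x'$.

The sets $\Gamma(x)$ cover $V\setminus\mathcal M$, so some $x_1$ has $d_1:=|\Gamma(x_1)|\ge(n-\mu)/\mu$. If $d_1\ge n-n^{2/3}$, then

$$\Pr(A_{\mathcal R})\le\frac2{d_1+2}=\frac{2+o(1)}n.$$

Otherwise some $x_2$ has $d_2:=|\Gamma(x_2)\setminus\Gamma(x_1)|\ge(n^{2/3}-\mu)/\mu$. Then $x_1\notin\{x_2,x_2'\}$, because $x_1$ is not adjacent to all of $\Gamma(x_2)$. Put $\delta_i=|U_{x_i}-U_{x_i'}|$. Conditioning on the variables of these at most four nodes gives

$$\Pr(A_{\mathcal R})\le\mathbb E\big[(1-\delta_1)^{d_1-2}(1-\delta_2)^{d_2-2}\big]\le\frac4{(d_1-1)(d_2-1)}=O(\mu^2n^{-5/3})=o(1/n).$$

The second inequality follows by integrating first over $U_{x_1}$ and then over $U_{x_2}$. All error terms depend only on $n$, which proves the upper bound.

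**Step 5: The lower bound.** Take the bipyramid over a cycle of length $n-2$. Its two apexes are consecutive in the numbering with probability $2/n$. Exchanging them then preserves all orientations, so they have the same color. ∎

### A.4 Sharpness Proof

*Proof of Proposition 2.* An automorphism that preserves orientations preserves (4). By Proposition 1(a), it also preserves the states.

(a) Take a complete binary tree with $R$ leaves, called hubs, and attach $\Delta-1$ new leaves to each hub. Then $n=R(\Delta+1)-1$. Consider a full subtree containing $m$ hubs. If each of its nodes precedes all its descendants, orientation-preserving automorphisms act transitively on its $m(\Delta-1)$ leaves.

By induction from the root, the probability of this event is the product, over the nodes of the subtree, of the reciprocals of their own subtree sizes. There are $m2^{-i}$ nodes at height $i\ge0$ above the hubs, each with subtree size at most $2^{i+1}\Delta$. The probability is therefore at least

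$$\prod_{i\ge0}(2^{i+1}\Delta)^{-m2^{-i}}=(4\Delta)^{-2m}.$$

Now let $m$ be the largest power of two with $(4\Delta)^{2m}\le\sqrt R$, so that $m=\Omega(\log n/\log\Delta)$ for large $R$. The $R/m$ disjoint subtrees give independent events. All of them fail with probability at most $\exp(-\sqrt R/m)\to0$.

(b) The color $s_t$ of a node is determined by the directions of at most $t+1$ surrounding edges. There are thus at most $2^{t+1}$ node colors. Apply Proposition 1(a).

(c) Number the nodes in even positions first. Rotation by two positions then preserves the orientation.

(d) Each node has a type $0$, $1$ or $2$, the dimension of the face it represents. Orient the edges as $0\to1$, $1\to2$, $2\to0$, and the triangles as $(0,1,2)$. All nonzero entries of $\mathbf B_2$ equal 1, so

$$\mathbf B_2^\top\mathbf 1=3\cdot\mathbf 1,\qquad\mathbf B_2\mathbf 1=2\cdot\mathbf 1,\qquad\mathbf B_1\mathbf 1=\tfrac12\mathbf B_1\mathbf B_2\mathbf 1=\mathbf 0,\qquad\mathbf B_1^\top\mathbf 1=\mathbf 0.$$

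The partition by order is therefore already stable, and Proposition 1(a) applies. ∎

## B Limitations and Future Work

The results concern exact arithmetic and give no lower bound on the distance between distinct states. They show that node identity is available to STORM, but they do not show that training uses it, and we report no experiments. One test would be to draw a new numbering for each training window and compare the forecasts with those obtained from a fixed numbering.

The best exponent of $\Delta$ in Theorem 1 is not determined. Proposition 2(a) shows that it is at least 1. Theorem 2 concerns the stable partition, and we have not determined how many steps full identification requires on surfaces.
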